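# On the Existence of Middle Grounds for Hierarchical Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stakeholders with conflicting preferences need not have a middle ground in the sense of George and Ozaki (2025). For lexicographic models over $m$ variables, those authors decide existence in polynomial time by testing $2m$ statements. We study how far this extends to their hierarchical models, in which each level combines several variables with an operator. For addition modulo 3 on the values $-1<0<1$, existence is $\Sigma_2^p$-complete, even for two stakeholders who make exactly opposite comparisons. For the same operator, a smallest set of test statements has $(\frac12+o(1))9^m$ members. Up to renaming, this is the only exception on at most three values: for every other commutative and associative operation on such a set, existence is decidable in polynomial time. The same holds for every efficiently computable monotone operator over a fixed finite domain.

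## 1 Introduction

Before a group negotiates a joint position, it should know whether there is one to be found. George and Ozaki (2025) formalise such positions as *middle grounds*. Roughly, these are strongest consistent sets of statements, each of which follows from some stakeholder's views and contradicts no single statement that anyone has made.

**Example 1.** Suppose an alternative lists how many adults, children and dogs are saved, and equally important counts are added. Three stakeholders state, respectively,
$$(0,0,0)\ge(0,1,1),\qquad (0,0,0)\ge(1,0,1),\qquad (0,0,0)\ge(1,1,0).$$
Each thereby says that only one feature matters, and they have no middle ground. Under ordinary addition, such a collection of single-issue statements is the only obstacle (Corollary 14).

For lexicographic models, George and Ozaki reduce existence to testing $2m$ statements, where $m$ is the number of variables. For hierarchical models they give an exponentially long list. They also prove that consistency is NP-complete and deduction is coNP-complete, and their conclusion calls the general problem coNP-complete. These results do not determine the complexity of existence. We obtain the following.

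**Lower Bounds:** For one fixed non-monotone operator on three values, existence is $\Sigma_2^p$-complete with two stakeholders (Section 4.2). It is thus neither in NP nor in coNP unless the polynomial hierarchy collapses. For this operator, the exponential list is asymptotically optimal once equivalent statements are merged (Section 4.3).

**Tractable Operators:** Over a fixed finite domain, existence is polynomial for all efficiently computable monotone operators and for several non-monotone classes. This yields a complete classification of the operations on at most three values (Section 4.4).

Two proofs are deferred to the appendix.

## 2 Related Work

Middle grounds were introduced for Horn expressions by Ozaki et al. (2024). The work closest to ours is that of George and Ozaki (2025), whose postulates and models we use unchanged. Their example of non-uniqueness already features two stakeholders with opposite strict comparisons.

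Wilson et al. (2015) prove coNP-completeness of deduction for hierarchical models with disjoint levels and a monotone operator. George and Ozaki require neither property, and our reduction uses both freedoms. Our Lemma 5 adapts the greedy composition of models used by Wilson et al. (2015) and Wilson and George (2017). Lemma 7 is a routine variant of the hardness of quantified not-all-equal satisfiability (Eiter and Gottlob, 1995), using a folklore Fano-plane gadget.

Other notions of agreement include majority optimality for CP-nets, where $\Sigma_2^p$-completeness also arises (Lukasiewicz and Malizia, 2019), and common ground based on the proportional veto core (Chooi et al., 2026). Both select alternatives. A middle ground can instead arise from *any* consequence of a stakeholder's statements, so a hardness proof has to control all of these consequences.

## 3 Middle Grounds and Their Witnesses

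In this section, the language is any finite set of statements that is closed under negation and interpreted over a set of models. A statement, or a set of statements, is *non-trivial* if some model satisfies it and some model does not.

**Definition 1** (George and Ozaki, 2025). A *middle ground* for non-trivial sets $\Phi_1,\dots,\Phi_n$ is a set $\Phi$ such that:

- (P1) $\Phi$ is non-trivial;
- (P2) $\Phi$ is equivalent to $\bigcup_i\Phi_i$ whenever this union is consistent;
- (P3) each member of $\Phi$ is consistent with each single member of $\bigcup_i\Phi_i$;
- (P4) each member of $\Phi$ is entailed by some $\Phi_i$;
- (P5) no strictly stronger set satisfies P1–P4.

A *witness* is a single non-trivial statement satisfying P3 and P4. Every middle ground contains one. Conversely, Proposition 2 of George and Ozaki states that a middle ground exists whenever some set satisfies P1, P3 and P4. This gives the following.

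**Proposition 1.** *A middle ground exists if and only if a witness exists.*

Join two non-trivial statements by an edge if one entails the other or is its negation. Statements in the same component are *linked*. The language is *connected* if there is only one component.

**Proposition 2.** *In a connected language, there is no middle ground if and only if every non-trivial statement is entailed by a single member of $\bigcup_i\Phi_i$.*

*Proof.* Let $K$ be the set of non-trivial statements entailed by a single member. A non-trivial $\varphi$ violates P3 exactly when $\neg\varphi\in K$, which proves the "if" direction.

Suppose there is no witness. Members of $K$ satisfy P4, so they violate P3, and $K$ is closed under negation. Among non-trivial statements, $K$ is closed under weakening, and hence under strengthening by contraposition. It is non-empty because $\Phi_1$ is non-trivial. By connectedness it contains every non-trivial statement. ∎

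## 4 Existence for Hierarchical Preferences

### 4.1 Models and Operators

Let $V$ be a set of $m$ variables with a common finite domain $D$, where $|D|\ge2$. An *operator* $\oplus$ is a commutative and associative operation on a totally ordered set containing $D$. It is *closed* if this set is $D$, and *monotone* if $x\le y$ implies $x\oplus z\le y\oplus z$. We assume throughout that combinations of up to $m$ values can be compared in time polynomial in $m$.

An *alternative* is a vector $\alpha\in D^V$. A *level* is a non-empty set $Y\subseteq V$, and $\alpha(Y)=\bigoplus_{v\in Y}\alpha(v)$. The level is *tied* for $\alpha,\beta$ if $\alpha(Y)=\beta(Y)$.

**Definition 2.** A *hierarchical model* is a non-empty finite sequence of levels, which may overlap. It satisfies $\alpha>\beta$ if it has an untied level and the first such level $Y$ has $\alpha(Y)>\beta(Y)$. The statement $\alpha\ge\beta$ is the negation of $\beta>\alpha$. The language consists of all these statements.

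For fixed $D$ and $\oplus$, the problem EXISTENCE takes $V$ and non-trivial sets $\Phi_1,\dots,\Phi_n$, and asks whether they have a middle ground.

**Proposition 3.** *EXISTENCE is in $\Sigma_2^p$.*

*Proof.* A consistent set of $k\ge1$ statements has a model with at most $k$ levels: keep each statement's first untied level, or any one level if all are tied. Hence non-triviality and P3 are in NP, and P4 is in coNP. Guess a witness and check it with an NP oracle. ∎

### 4.2 Hardness of Deciding Existence

*Balanced addition* is addition in the field $\mathbb F_3=\{-1,0,1\}$, ordered by $-1<0<1$.

**Theorem 4.** *For balanced addition, EXISTENCE is $\Sigma_2^p$-complete. This holds even for two stakeholders, where $\Phi_1$ consists of strict statements and $\Phi_2=\{\beta>\alpha:(\alpha>\beta)\in\Phi_1\}$.*

For $a,b\in\mathbb F_3$, we have $a>b$ exactly when $(a-b,a+b)$ lies in
$$\mathrm{Pos}=\{(1,1),\,(1,-1),\,(-1,0)\},$$
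and $a<b$ exactly when it lies in $-\mathrm{Pos}$. We use this to translate entailment into linear algebra, and then give the reduction.

#### 4.2.1 Locks and Keys

Let $J$ be a finite set of coordinates. We write $e_j$ for the unit vectors of $\mathbb F_3^J$, and put $e_X=\sum_{j\in X}e_j$ and $z(X)=\sum_{j\in X}z_j$. For a linear form $d$, let $d_j=d(e_j)$ and $\operatorname{supp}d=\{j:d_j\ne0\}$.

**Definition 3.** A *system* consists of a non-empty set $I\subseteq J$ of *locks* and a non-empty set $U_i$ of linear forms for each $i\in I$. A vector $z$ is

- an *upper key* for $i$ if $z_i=1$ and $w(z)\ne0$ for all $w\in U_i$;
- a *lower key* for $i$ if $z_i=-1$ and $w(z)=0$ for all $w\in U_i$.

A possibly empty sequence of vectors *opens* $i$ if some member has $z_i\neq0$. It is *legal* if, for every lock that it opens, the first such member is a key for that lock. A pair $[d,u]$ of linear forms is *valid* if in every legal sequence the first member $z$ with $d(z)\neq0$, if any, has $(d(z),u(z))\in\mathrm{Pos}$.

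Concatenations of legal sequences are legal. Also, if $x$ is an upper key and $y$ a lower key for $i$, then $y-x$ is an upper key for $i$.

Fix a valid pair $[d,u]$. Let $R$ be the set of locks opened by legal sequences on whose members $d$ vanishes. Call a vector *available* if it is a key for every lock outside $R$ at which it is non-zero. Let $Z_i$ be the space of vectors that vanish at all locks outside $R\cup\{i\}$.

**Lemma 5.**

*(a) Let $z$ be available. If $d(z)\ne0$, then $(d(z),u(z))\in\mathrm{Pos}$. If $d(z)=0$, then every lock at which $z$ is non-zero lies in $R$.*

*(b) We have $\operatorname{supp}d\subseteq I\setminus R$.*

*(c) Let $i\in\operatorname{supp}d$, and suppose $Z_i$ contains keys of both kinds for $i$. Then $d_i=1$, the form $u$ is non-zero on all upper keys for $i$ in $Z_i$, and $u$ agrees on $Z_i$ with a linear combination of $U_i$.*

*Proof.* By concatenation, a single legal sequence on which $d$ vanishes opens all of $R$. Appending an available vector keeps it legal, which gives (a).

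If $j\notin I\setminus R$, then $e_j$ and $-e_j$ are both available. As $\mathrm{Pos}$ and $-\mathrm{Pos}$ are disjoint, $d_j=0$. This gives (b).

For (c), let $x,y\in Z_i$ be any upper and lower key. The vectors $x$, $y-x$ and $y$ are available, with $d$-values $d_i$, $d_i$ and $-d_i$. If $d_i=-1$, then (a) gives $u(x)=u(y-x)=0\ne u(y)$, which is impossible. So $d_i=1$, $u(x)\ne0$ and $u(y)=0$. If all forms in $U_i$ vanish at $z\in Z_i$, then $z+(1+z_i)y$ is a lower key, so $u(z)=0$. Thus $u$ vanishes on their common kernel in $Z_i$, and it lies in their span there. ∎

A system is *regular* if every lock $i$ has keys of both kinds and some legal sequence opens exactly $I\setminus\{i\}$. In a regular system, every legal sequence extends to one that opens all locks. A system is *tight* if every valid pair with $d\ne0$ is $[z_i,\pm w]$ for some $i\in I$ and $w\in U_i$.

To obtain preference statements, take a map $\zeta:V\to\mathbb F_3^J$ and write $\zeta(Y)=\sum_{v\in Y}\zeta(v)$. Call $\zeta$ *rich* if every unit vector has at least 19 preimages. The *statement of* $[d,u]$ is $\alpha>\beta$, where $\alpha$ and $\beta$ are determined by
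$$\alpha-\beta=d\circ\zeta,\qquad \alpha+\beta=u\circ\zeta .$$
Let $\Phi(\zeta)$ consist of the statements of $[z_i,w]$ for $i\in I$ and $w\in U_i$. A model $(Y_1,\dots,Y_k)$ satisfies $\Phi(\zeta)$ exactly when $\zeta(Y_1),\dots,\zeta(Y_k)$ is legal and opens all locks.

The next lemma controls all consequences of $\Phi(\zeta)$, including those whose alternatives do not come from linear forms.

**Lemma 6.** *Let the system be regular and tight, and let $\zeta$ be rich. If $\Phi(\zeta)$ entails a non-trivial statement $\varphi$ of the form $\gamma>\delta$ or $\gamma\ge\delta$, then $(\gamma,\delta)$ equals $(\alpha,\beta)$ or $(-\beta,-\alpha)$ for some $(\alpha>\beta)\in\Phi(\zeta)$. In particular, $\varphi$ is equivalent to $\alpha>\beta$ or to $\alpha\ge\beta$.*

*Proof.* Put $c=(\gamma-\delta,\gamma+\delta):V\to\mathbb F_3^2$, extended additively to levels. Since $c$ takes at most nine values, each $e_j$ has three preimages under $\zeta$ with the same $c$-value. Fix three such variables for each $j$ and call them *typical*. Let $\bar c=[d,u]$ be the linear map sending each $e_j$ to their common value.

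Every vector $z$ equals $\zeta(Y)$ for a level $Y$ of typical variables: take one, two or three for each $j$. Such a level has $c(Y)=\bar c(z)$. Thus every legal sequence that opens all locks is realised by a model of $\Phi(\zeta)$ with typical levels, and so $[d,u]$ is valid.

If $d=0$, all levels of such a model are tied for $\gamma,\delta$. Appending a model that falsifies $\varphi$ then contradicts $\Phi(\zeta)\models\varphi$. By tightness, therefore, $\bar c=[z_i,\pm w]$ with $w\in U_i$.

Let $v$ be a variable that is not typical, and put $\varepsilon=c(v)-\bar c(\zeta(v))$. If $x$ and $y$ are an upper and a lower key for $i$, then $\bar c$ maps the keys $x$, $y-x$, $y$ onto $\mathrm{Pos}$. For each of these keys $z$, form a model from:

1. typical levels realising a legal sequence that opens exactly $I\setminus\{i\}$;
2. a level $Y$ consisting of $v$ and typical variables, with $\zeta(Y)=z$;
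3. a typical level realising $-z$.

This model satisfies $\Phi(\zeta)$, and hence $\varphi$. The levels in the first part are tied and the last level favours $\delta$, so $c(Y)=\bar c(z)+\varepsilon$ lies in $\mathrm{Pos}$. Hence $\mathrm{Pos}+\varepsilon=\mathrm{Pos}$. If $\varepsilon\neq0$, then $\mathrm{Pos}$ is an affine line and its elements sum to zero. But they sum to $(1,0)$.

Thus $c=\bar c\circ\zeta$, and the two signs of $w$ give the two possibilities for $(\gamma,\delta)$. ∎

#### 4.2.2 The Reduction

Let $(B,\mathcal E)$ be a 3-uniform hypergraph that is *linear*, meaning that distinct edges share at most one vertex. A set $X\subseteq B$ is *splitting* if it meets every edge in one or two vertices. Let $\Lambda\subseteq B$ be a union of disjoint pairs $\{\ell,\bar\ell\}$ of *complementary* vertices. A *selection* $\tau$ consists of one vertex from each pair. It is *extendable* if some splitting set $X$ has $X\cap\Lambda\subseteq\tau$.

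**Lemma 7.** *Deciding whether some selection is not extendable is $\Sigma_2^p$-hard.*

The proof is in the appendix. From such an instance we build a system.

**Coordinates:** Let $J$ be the disjoint union of $B$, $\{0\}$ and three sets $G,H,T$ of size three. Define the forms
$$s=z_0,\qquad g=z(G),\qquad h=z(H),\qquad t=z(T).$$
The locks are the *switches* $S=\Lambda\cup G\cup H$ and the *testers* $T$.

**Switches:** For $\ell\in S$, let $N(\ell)$ consist of all switches other than $\ell$ and its complement, if it has one. Put
$$U_\ell=\{s\}\cup\{s+z_k,\ s-z_k+t: k\in N(\ell)\}.$$

**Testers:** For $i\in T$, let $U_i$ consist of $w$, $w+s$ and $w-s$ for all $w$ in
$$\{z_i+h\}\ \cup\ \{z_i+h+z_j:j\in B\}\ \cup\ \{z(E)-g:E\in\mathcal E\}.$$
Every key for a tester has $s=0$, since otherwise $w$, $w+s$ and $w-s$ take all three values.

**Standard Keys:** A switch $\ell$ has the upper key $e_0+e_\ell$ and the lower key $-e_\ell$. For any $a\in G$ and $b\in H$, a tester $i$ has the upper key $e_a+e_i$ and the lower key $e_b-e_i$. Using lower keys, first for switches and then for testers, we can open all locks but any chosen one. So the system is regular.

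Informally, only complementary switches can be opened together until a tester has been opened. A selection that is not extendable keeps the testers shut, and this mutual exclusion then shows up as an additional consequence.

**Lemma 8.** *Let $\tau$ be a selection that is not extendable, and let $L=S\setminus\tau$. In any legal sequence, the first vector $z$ that is non-zero somewhere on $L$ has $(z(L),z_0)\in\mathrm{Pos}$.*

*Proof.* Suppose an earlier vector $y$ is a key for a tester $i$. It has $g=h=0$, so the form $z_i+h$ is non-zero at $y$, and $y$ is an upper key. The remaining forms give $y_j\in\{0,1\}$ for all $j\in B$ and $y(E)\neq0$ for all edges $E$. So $X=\{j\in B:y_j=1\}$ is splitting and $X\cap\Lambda\subseteq\tau$, a contradiction. Hence no tester is opened before $z$.

Take $\ell\in L$ with $z_\ell\ne0$, so that $z$ is a key for $\ell$, and let $k\in N(\ell)$. If $z$ is a lower key, then $s=s+z_k=0$, so $z_k=0$. If it is an upper key, then $s\neq0$. It is then a key for no tester, so $t=0$ by legality. Now $s$, $s+z_k$ and $s-z_k$ are all non-zero, and again $z_k=0$.

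As $L\setminus\{\ell\}\subseteq N(\ell)$ and $s\in U_\ell$, we get $(z(L),z_0)=(z_\ell,z_0)\in\mathrm{Pos}$. ∎

**Lemma 9.** *If every selection is extendable, the system is tight.*

*Proof.* Let $[d,u]$ be valid with $d\neq0$, and put $\Delta=\operatorname{supp}d$. References to (a)–(c) are to Lemma 5.

*Step 1: $\Delta$ contains no complementary pair.* A switch $\ell\notin\Delta$ lies in $R$, by (a) applied to $-e_\ell$. A switch $\ell\in\Delta$ has $d_\ell=1$ and $u_\ell=0$, by (c) and its standard keys. This implies:

> (∗) If $\ell,k\in\Delta$ are distinct switches and $d(y)=0$, then $y+e_\ell$ and $y+e_\ell+e_k$ are not both available.

Indeed, their values $(1,u(y))$ and $(-1,u(y))$ cannot both lie in $\mathrm{Pos}$. For $k=\bar\ell$ and $y=e_0$, both vectors are available, which proves the claim. So some selection is contained in $R$.

*Step 2: $\Delta$ contains at most one switch, and $R=I\setminus\Delta$.* Take a splitting set $X$ with $X\cap\Lambda\subseteq R$. Any three elements of $\mathbb F_3$ have a non-empty subfamily with sum zero, so some non-empty $T'\subseteq T$ has $d(e_{T'})=0$. The vector $e_X+e_{T'}$ is an upper key for all testers in $T'$. It is therefore available, and $d$ vanishes on it by (b). By (a), we can fix a tester $r\in R$.

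For $Q\subseteq S$, the vector $e_0+e_r+e_Q$ is an upper key for every switch in $Q$. By (∗) with $y=e_0+e_r$, at most one switch lies in $\Delta$. Choose $a\in G\cap R$ and $b\in H\cap R$. Applying (a) to $e_b-e_i$ shows that every tester $i\notin\Delta$ lies in $R$. So $R=I\setminus\Delta$. For a tester $i\in\Delta$, (c) and the standard keys give
$$d_i=1,\qquad u_i=u_b,\qquad u_a+u_i\ne0. \tag{1}$$
This holds for every such choice of $a$ and $b$.

*Step 3: $\Delta$ contains at most one tester.* Suppose it contains testers $i\ne k$. The vectors $e_a+e_i+e_k$ and $e_a+e_b+e_i+e_k$ are upper keys for both and have $d$-value $-1$. By (a), $u$ vanishes on both. So $u_b=0$, then $u_k=0$ by (1), and finally $u_a+u_i=0$. This contradicts (1).

*Step 4: the case where $\Delta$ contains a switch $\ell$.* By (c), on $Z_\ell$ we have
$$u=\lambda s+\mu t+\sum_{k\in N(\ell)}u_kz_k,$$
and $u$ is non-zero on the following upper keys for $\ell$:
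$$e_0+e_\ell,\qquad e_0+e_\ell+e_r+e_Q\ \ (Q\subseteq N(\ell)),\qquad e_0+e_\ell-e_r+e_{N(\ell)}.$$
The subset sums of two non-zero elements cover $\mathbb F_3$. So the second family shows that at most one of these $u_k$ is non-zero. The first key gives $\lambda\ne0$. Up to sign, then, $u=s+\mu t+\nu z_k$ on $Z_\ell$ for some $k\in N(\ell)$, where
$$1+\mu\ne0,\qquad 1+\mu+\nu\ne0,\qquad 1-\mu+\nu\ne0.$$
The solutions are $(\mu,\nu)=(0,0),(0,1),(1,-1)$, and each gives a form in $U_\ell$.

If $\Delta$ also contained a tester, we could choose $a$ and $b$ outside $\{\ell,k\}$. Then $u_a=u_b=0$, contradicting (1). So $\Delta=\{\ell\}$, $Z_\ell$ is the whole space, and $[d,u]$ has the required form.

*Step 5: the case $\Delta=\{i\}$ for a tester $i$.* Here $Z_i$ is the whole space. By (c), $d=z_i$ and
$$u=\lambda(z_i+h)+\mu g+\nu s+\sum_{j\in B}u_jz_j .$$
For $X\subseteq B$ and $\eta\in\mathbb F_3$, call $(X,\eta)$ *good* if $|X\cap E|\not\equiv\eta\pmod3$ for all edges $E$. In that case $e_i+e_X+\eta e_a$ is an upper key for $i$, so
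$$\lambda+\mu\eta+\sum_{j\in X}u_j\neq0. \tag{2}$$
Both pairs $(\emptyset,\pm1)$ are good, so exactly one of $\lambda,\mu$ is non-zero. After changing the sign of $u$ if necessary, $(\lambda,\mu)$ is $(1,0)$ or $(0,-1)$. In either case $\lambda-\mu=1$.

The pair $(X,-1)$ is good whenever $X$ meets no edge in exactly two vertices. Taking singletons in (2) gives $u_j\in\{0,1\}$. Put $Q=\{j\in B:u_j=1\}$. Then (2) shows that $|X\cap Q|\ne2$ for every such $X$. This applies to any two vertices not contained in an edge and, by linearity, to any edge. Hence every two vertices of $Q$ lie in an edge contained in $Q$.

Suppose $q=|Q|\ge2$. Then the edges inside $Q$ partition its pairs. A splitting set exists, and it separates exactly two of the three pairs of each edge. So $q(q-1)/3\le q^2/4$, that is, $q\le4$. Four vertices contain at most one edge, by linearity. Thus $Q$ is empty, a singleton or an edge.

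- Let $(\lambda,\mu)=(1,0)$. If $Q$ were an edge, a splitting set or its complement would meet $Q$ in two vertices, violating (2) with $\eta=0$. So $|Q|\le1$.
- Let $(\lambda,\mu)=(0,-1)$. A splitting set with $\eta=0$ excludes $Q=\emptyset$, and the good pair $(B,1)$ excludes $|Q|=1$. So $Q$ is an edge.

In both cases $u\in U_i$. ∎

*Proof of Theorem 4.* Membership is Proposition 3. For hardness, we reduce from the problem in Lemma 7.

**Variables:** For each $j\in J$, create 19 variables with $\zeta(v)=e_j$ and 19 with $\zeta(v)=-e_j$. Both $\zeta$ and $-\zeta$ are rich.

**Statements:** Let $\Phi_1=\Phi(\zeta)$, and let $\Phi_2$ consist of the reversed comparisons. Since $-\alpha>-\beta$ is equivalent to $\beta>\alpha$, the sets $\Phi_2$ and $\Phi(-\zeta)$ are equivalent statement by statement. Each of $\Phi_1,\Phi_2$ is consistent by regularity, and a model of one falsifies the other. So both are non-trivial. The construction takes polynomial time.

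**Correctness:** Suppose every selection is extendable. By Lemmas 9 and 6, applied to $\zeta$ and $-\zeta$, each non-trivial consequence of either stakeholder is equivalent to one of that stakeholder's statements or to its non-strict version. It therefore contradicts the other stakeholder's reversed statement, and there is no witness.

Suppose instead that $\tau$ is not extendable. Let $L=S\setminus\tau$, and let $\psi$ be the statement of $[z(L),s]$. Lemma 8 gives $\Phi_1\models\psi$. So $\psi$ satisfies P4 and is consistent with every member of $\Phi_1$. A model with a single level $Y$, where $\zeta(Y)=0$, falsifies $\psi$.

Consider the member of $\Phi_2$ that reverses the statement of $[z_i,w]$. Take $a\in G\setminus\{i\}$, a key $y$ for $i$, and a model realising $(-e_a,-y)$. Its first level makes $\psi$ true and is tied for the reversed statement. Its second level makes the reversed statement true. So $\psi$ is a witness, and Proposition 1 completes the proof. ∎

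### 4.3 Optimality of the List of Test Statements

A *test set* over $V$ is a set of non-trivial statements that contains a witness for every list of stakeholders that has a middle ground. Corollary 10 of George and Ozaki gives a test set with at most one statement per ordered pair $(\alpha,\beta)$. It takes $\alpha\ge\beta$ if this is non-trivial, and otherwise $\alpha>\beta$ if that is non-trivial. The following bound needs no complexity assumption.

**Theorem 10.** *For balanced addition on $m$ variables, a smallest test set has $(\frac12+o(1))9^m$ members. The lower bound holds already for two stakeholders with one statement each.*

*Proof.* The pairs $(\alpha,\beta)$ and $(-\beta,-\alpha)$ yield equivalent statements, and they coincide for only $3^m$ of the $9^m$ pairs. Merging them in the test set above gives the upper bound.

For the lower bound, take $J=\{1,2\}$, the single lock $1$, and $U_1=\{z_2\}$. This system is regular, and it is tight by Lemma 5(b) and (c). For all but an $o(1)$ fraction of the pairs $(\alpha,\beta)$, the map $\zeta=(\alpha-\beta,\alpha+\beta)$ takes each of its nine possible values at least 19 times. Then $\zeta$ and $-\zeta$ are rich, and $\Phi(\zeta)=\{\alpha>\beta\}$.

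Consider the stakeholders $\{\alpha>\beta\}$ and $\{\beta\ge\alpha\}$. There are tied levels and levels favouring either alternative, so $\alpha\ge\beta$ is a witness. Every non-trivial consequence of $\beta\ge\alpha$ follows from $\beta>\alpha$, so it contradicts $\alpha>\beta$ by Lemma 6 for $-\zeta$. Hence every witness follows from $\alpha>\beta$. By Lemma 6, it compares $(\alpha,\beta)$ or $(-\beta,-\alpha)$. Each test statement therefore serves at most two of these pairs. ∎

### 4.4 Tractable Operators

Both lower bounds use comparisons that have almost no consequences. For many other operators, the language is connected instead. A value $f$ is *idempotent* if $f\oplus f=f$. Every closed operator has an idempotent, since $|D|!$ copies of any value combine to one.

**Lemma 11.** *The language is connected for all sufficiently large $m$ if*

1. *$\oplus$ is monotone (here $m\ge2$ suffices); or*
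2. *$\oplus$ is closed and has at least two idempotents; or*
3. *$\oplus$ is closed and its only idempotent is the least or the greatest value; or*
4. *$\oplus$ is closed, $|D|=3$, and $(D,\oplus)$ is not a group.*

The proof is in the appendix.

**Theorem 12.** *For every fixed finite domain and every operator as in Lemma 11, EXISTENCE is decidable in polynomial time, for any number of stakeholders.*

*Proof.* For bounded $m$, there are finitely many inputs up to repetitions. Otherwise we check the condition of Proposition 2.

Consistency of two statements needs at most two levels. The four alternatives involved divide $V$ into at most $|D|^4$ classes on which all four are constant. For each level, only the number of variables from each class matters. So consistency of two statements can be checked in polynomial time, and so can non-triviality and entailment for single statements.

Call a statement *covered* if a single stakeholder statement entails it. Fix orders on $V$ and $D^2$, and call a comparison of $\alpha$ and $\beta$ *sorted* if its columns $(\alpha(v),\beta(v))$ are non-decreasing. There are at most $2(m+1)^{|D|^2}$ sorted statements. We test whether

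- swapping any two variables in any stakeholder statement gives a covered statement, and
- every non-trivial sorted statement is covered.

Both tests succeed if all non-trivial statements are covered. Conversely, the first test makes the covered statements invariant under all permutations of $V$. The second then shows that all non-trivial statements are covered. ∎

On at most three values, the only closed operator not listed in Lemma 11 is the group of order three with its neutral element in the middle. We obtain a complete classification.

**Corollary 13.** *For a closed operator on at most three values, EXISTENCE is $\Sigma_2^p$-complete if the operator is balanced addition, up to an order-preserving renaming. Otherwise it is decidable in polynomial time.*

In particular, addition modulo 3 becomes tractable when its values are ordered $0<1<2$.

Ordinary addition is the operator for which George and Ozaki prove consistency NP-hard. Here existence can be read off the input, even when the domain is not fixed.

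**Corollary 14.** *Let $D$ be a finite set of at least two integers, let $\oplus$ be ordinary addition, and let $m\geq2$. There is no middle ground if and only if, for every variable $v$, some stakeholder states $\alpha\ge\beta$ with $\alpha(v)=\beta(v)$ and $\alpha(w)<\beta(w)$ for all $w\neq v$.*

*Proof.* The language is connected, so Proposition 2 applies. A statement of the given form holds exactly in the models all of whose levels are $\{v\}$. These models all satisfy the same statements. By additivity, every consistent statement holds in some model $(\{v\})$. This proves the "if" direction.

Conversely, if there is no middle ground, a statement of this form is entailed by a consistent stakeholder statement $\psi$. Then $\psi$ holds in $(\{v\})$ and fails in $(\{v\},\{w\})$ for all $w\ne v$. This forces $\psi$ to have the given form. ∎

## 5 Conclusion

Unless P = NP, the polynomial existence test for lexicographic models does not extend to all hierarchical models. Three values and two opposed stakeholders already give $\Sigma_2^p$-completeness. Over a fixed finite domain, such hardness requires a non-monotone operator. Our classification is complete only for closed operators on at most three values. Among closed operators with a neutral element, only groups remain unclassified on larger domains, because every other finite monoid has at least two idempotents.

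## References

- J. Chooi, P. Gölz, A. D. Procaccia, B. Schiffer and S. Zhang. Finding common ground in a sea of alternatives. arXiv:2603.16751, 2026.
- T. Eiter and G. Gottlob. Note on the complexity of some eigenvector problems. Technical Report CD-TR 95/89, TU Vienna, 1995.
- A.-M. George and A. Ozaki. On middle grounds for preference statements. *IJCAI*, 4518–4525, 2025. Numbering follows arXiv:2508.09553.
- T. Lukasiewicz and E. Malizia. Complexity results for preference aggregation over (m)CP-nets: Pareto and majority voting. *Artificial Intelligence* 272, 2019.
- A. Ozaki, A. Rehman and M. Slavkovik. Finding middle grounds for incoherent Horn expressions: the moral machine case. *Autonomous Agents and Multi-Agent Systems* 38, 2024.
- L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1–22, 1976.
- N. Wilson and A.-M. George. Efficient inference and computation of optimal alternatives for preference languages based on lexicographic models. *IJCAI*, 1311–1317, 2017.
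- N. Wilson, A.-M. George and B. O'Sullivan. Computation and complexity of preference inference based on hierarchical models. *IJCAI*, 2015. Longer version: arXiv:2409.11044.

## A Proofs Deferred from Section 4

*Proof of Lemma 7.* Deciding whether $\forall x\,\exists y\,F$ is false, for $F$ in 3-CNF, is $\Sigma_2^p$-complete (Stockmeyer, 1976). Add a universal variable $x_0$. Replace each clause $a\vee b\vee c$ by not-all-equal constraints on $(a,b,w)$ and $(\bar w,c,x_0)$, where $w$ is a fresh existential variable. When $x_0$ is false, some value of $w$ satisfies both exactly when the clause holds. The constraints are invariant under complementing all variables, so the truth value of the quantified formula is unchanged.

The Fano plane has no splitting set. Choose a line $E$ and a point $p\in E$, and replace $p$ in $E$ alone by a new point $p'$. Every splitting set of this gadget contains exactly one of $p,p'$, since otherwise it would split the Fano plane. The original set $E$ and its complement realise the two possibilities. No edge contains both $p$ and $p'$.

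Create a vertex for each literal, and join complementary literals by a fresh gadget in which they play the roles of $p$ and $p'$. For each constraint, create an edge of three fresh vertices, and join each to its corresponding literal by a fresh gadget. The resulting hypergraph is linear. The restrictions of its splitting sets to the literals are exactly the satisfying assignments. Let $\Lambda$ consist of the literals of the universal variables. Then some selection is not extendable exactly when the formula is false. ∎

*Proof of Lemma 11.* Non-strict statements are negations of strict ones, so it suffices to link all non-trivial strict statements.

**Case 1.** By monotonicity, raising entries of $\alpha$ or lowering entries of $\beta$ weakens $\alpha>\beta$. Let $\alpha_v$ be greatest at $v$ and least elsewhere, and let $\beta_v$ be least at $v$ and greatest elsewhere. The statement $\omega_v=(\alpha_v>\beta_v)$ is non-trivial.

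A non-trivial $\alpha>\beta$ has a variable $v$ with $\alpha(v)>\beta(v)$. Making $\alpha$ least and $\beta$ greatest at all other variables gives a non-trivial statement that entails both $\alpha>\beta$ and $\omega_v$. For $w\neq v$, the statement $\omega_w$ entails $\beta_v>\alpha_v$, and hence $\neg\omega_v$. So all these statements are linked.

**Case 2.** The combination of two distinct idempotents is idempotent and differs from at least one of them. So there are distinct idempotents $f,f'$ with $f\oplus f'=f'$. Fix $v$, let $\alpha$ be constantly $f$, and let $\beta$ be $f$ at $v$ and $f'$ elsewhere. The level $\{v\}$ is tied, and all other levels have $\alpha(Y)=f$ and $\beta(Y)=f'$.

Thus one of $\alpha>\beta$ and $\beta>\alpha$ fails exactly in the models all of whose levels are $\{v\}$. Call it $\theta$. Every non-trivial statement or its negation fails in these models, and therefore entails $\theta$.

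**A Single Idempotent.** From now on, let $o$ be the only idempotent. For large $m$, any two alternatives have $|D|!$ equal columns, which form a tied level. So every consistent strict statement is non-trivial. If $\alpha>\beta$ and $\beta>\alpha$ are both consistent, they are linked, since each entails the negation of the other. For $\alpha\ne\beta$, at least one of them is consistent. We may therefore speak of linked *pairs* of distinct alternatives. Reversing the order of $D$ only swaps the two sides of each statement.

**Case 3.** We show more generally that if $D'\subseteq D$ is closed under $\oplus$ and has least element $o$, then all pairs over $D'$ are linked. Let $\bot$ be constantly $o$. Any consistent $\alpha>\beta$ over $D'$ entails $\alpha>\bot$, so it remains to link $\alpha>\bot$ and $\gamma>\bot$ for $\alpha,\gamma\ne\bot$ over $D'$. If $\alpha\ge\gamma$ or $\gamma\ge\alpha$ is a tautology, one of these two statements entails the other. Otherwise they are linked through $\alpha>\gamma$ and $\gamma>\alpha$.

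**Case 4.** By Cases 2 and 3, we may assume that $D=\{a<o<b\}$. Suppose every value is a combination of two values. Then it is a combination of arbitrarily many, so it lies in $o\oplus D$. This makes $o$ neutral and $D$ a group, contrary to assumption. After reversing the order if necessary, all combinations of two values therefore lie in $D'=\{o,b\}$. As $b$ is not idempotent, $b\oplus b=o$.

One of the following holds:

- (i) some $x\in D'$ has $a\oplus y=x\oplus y$ for all $y$;
- (ii) $a\oplus a=b$, and all other combinations of two values equal $o$.

Indeed, if $o\oplus b=b$, then (i) holds with $x=o\oplus a$. Otherwise $o\oplus y=o\oplus(o\oplus y)=o$ for all $y$. Then $b\oplus a=o$, because iterating $b\oplus a=b$ would give $b=b\oplus o=o$. So (ii) holds, or (i) holds with $x=o$.

By Case 3, it suffices to link every pair to a pair over $D'$. We use the following observation. Suppose that modifying a pair moves the outcomes of all levels weakly towards the same side, and that some untied level keeps its outcome. Then the two pairs are linked, since the two strict statements supported by that level are comparable under entailment.

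In situation (i), replace one occurrence of $a$, say at variable $v$, by $x$. Only the level $\{v\}$ is affected. If another level is untied, the observation applies, and we repeat. Otherwise, every model of the pair's consistent strict statement contains the level $\{v\}$. That statement then entails $\gamma>\bot$, where $\gamma$ is $b$ at $v$ and $o$ elsewhere.

In situation (ii), take a column that contains $a$ exactly once, and replace it by the column over $D'$ with the same strict order. Singleton levels keep their outcomes, and this column's level is untied. On larger levels, one alternative is unchanged and the other can only decrease. So the observation applies. After all such replacements, the two alternatives have $a$ in the same positions, and all levels of size at least two are tied. Replacing every remaining $a$ by $o$ gives an equivalent comparison over $D'$. ∎
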